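# Lower Bounds for Value Iteration with Guessing on Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI) approximates the values of a Markov decision process (MDP) by repeated Bellman updates, and it may need exponentially many. Chatterjee, JafariRaviz, Saona and Svoboda showed that, in a Markov chain with $n$ states, guessing the values of $O(\sqrt n)$ states chosen from the graph makes this number subexponential. They left the case of MDPs open. In this work, we prove that their nested guessing algorithm needs $2^{\Omega(n)}$ updates on some MDPs, whichever states it guesses. First, we study upper bounds obtained from Bellman updates and adaptive guesses. We show that the trade-off between simultaneous guesses and updates is that of depth reduction in acyclic graphs, up to constant factors in the parameters. Second, we study iteration from below when the guessed states are determined by the graph. Even with bounded out-degree, reaching error $2^{-n}$ takes $\Omega(n/\log n)$ guessed states or $2^{\Omega(n)}$ updates. Finally, we show that the second bound fails if the states are drawn at random or the error is $2^{-o(n)}$.

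## 1 Introduction

**Value Iteration.** Markov chains (MCs) and Markov decision processes (MDPs) are the basic models of probabilistic verification. Their reachability and stochastic shortest path (SSP) values are usually computed by value iteration (VI). Interval VI (IVI) [9] iterates from below and from above until the two vectors are close. This can take $2^{\Omega(n)}$ iterations on an MC with $n$ states.

**Guessing.** To guess a state is to treat it as a target with a tentative value. A Bellman update at that state then tests the guess [6]. Chatterjee, JafariRaviz, Saona and Svoboda [7] select $O(\sqrt n)$ states of an MC by breadth-first search and find their values by nested bisection. With smallest transition probability $\delta_{\min}$ and weights in $[0,1]$, they reach error $\varepsilon$ with $(n\log(1/\varepsilon)/\delta_{\min})^{O(\sqrt n)}$ updates.

**Question.** The main open question of [7] is whether a polynomial-time graph preprocessing gives a subexponential bound for MDPs. Their bisection applies to MDPs unchanged. They also show that, for iteration from below, a good set of $O(\sqrt n)$ states can be read off an optimal strategy. So it may seem that only a better rule for selecting the states is missing.

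**Our Contribution.** We show that no selection rule makes their algorithm subexponential. Below, $c>0$ is a small constant.

- *Adaptive guessing.* We define $g$-runs, a model of guess-and-verify computations of upper bounds. At most $g$ guesses are made in one step, and at most $g$ are unverified at any time. On some MDPs with $O(n\log n)$ edges, a $cn$-run needs $2^{cn}$ steps to reach error $1/4$. With bounded out-degree, the same holds for $(cn/\log n)$-runs. Both $n\log n$ and $n/\log n$ are optimal. See Theorem 1 and Corollaries 1 and 2.

- *Graph preprocessing.* Iterating from below does not help if the guessed states are determined by the graph. There is a graph of bounded out-degree in which, for every set of $cn/\log n$ guessed states, some probabilities keep the error above $2^{-n}$ for $2^{cn}$ iterations. This holds even for exact guesses. For SSP, some weights defeat $cn$ guessed states at constant error. See Theorem 2.

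- *Tightness of the assumptions.* With exact guesses, iteration from below is subexponential for a small random set of states. For error $2^{-o(n)}$, a set of $O(\log^3 n)$ states determined by the graph suffices. See Section 5.

These are lower bounds for a method. They do not cover algorithms that iterate only from below and also choose the guessed states randomly or adaptively. Some restriction is unavoidable: with arbitrary queries to the operator, approximate fixpoints can be found with polynomially many queries [8], or in quasi-polynomial time [14].

**Related Works.** Exponential examples for IVI are classical [9], and [7, Appendix A] shows that breadth-first levels do not bound the convergence time of an MDP. One guess makes the latter example acyclic. It is also remarked in [7, Section 4] that the convergence estimate of [9] stays exponential after guessing. We know of no earlier lower bound that holds for every choice of guessed states. Optimistic VI [11] and Sound VI [12] replace the whole upper vector at once, so they are not runs in our sense.

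We use depth-robust graphs [2,3,10,13], Valiant's depth reduction [15], and the ST-robust graphs of Blocki and Cinkoske [5] as black boxes. Blocki and Cinkoske already overlay a depth-robust graph on an ST-robust graph to obtain proofs of space [5, Section 4.1]. We close such an overlay into a loop, using the coins of the classical slow chain with resets. The main new steps are an invariant that survives adaptive guessing (Lemma 4) and a graph in which the probabilities can make any prescribed strategy the unique optimal one (Lemma 7).

## 2 Preliminaries

**Markov Decision Process.** An MDP $P$ has a finite set $S=S_d\sqcup S_p\sqcup T$ of decision, probabilistic and target states, and a set $E$ of edges. Exactly the targets have no successor. At a decision state, the controller picks a successor. A probabilistic state $s$ moves to its successor $s'$ with probability $\delta(s,s')>0$. We write $\delta_{\min}$ for the minimum of $1/2$ and all these probabilities. The *graph* of $P$ is $(S,E)$ together with the partition of $S$. A strategy $\sigma$ fixes a successor of each decision state and induces an MC $P_\sigma$.

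**Objectives and Bellman Update.** Unless stated otherwise, the objective is weighted reachability. Targets have weights in $[0,1]$, and $\mathrm{val}(s)$ is the largest expected weight of the target reached from $s$. The Bellman update $B$ leaves targets unchanged and sets
$$
(Bv)(s)=\max_{(s,s')\in E}v(s')\quad(s\in S_d),\qquad (Bv)(s)=\sum_{s'}\delta(s,s')v(s')\quad(s\in S_p).
$$
For SSP, every state has a positive weight and the expected total weight is minimized. The update then uses $\min$ and adds the weight of $s$. In both cases $B$ is monotone and nonexpansive in the maximum norm $\|\cdot\|$. The *error* of a vector $v$ is $\|v-\mathrm{val}\|$.

**Halting MDPs.** An MDP is *halting* if every strategy reaches $T$ almost surely from every state. This depends only on the graph, and it is the standard normal form for reachability [9]. Among vectors that agree with the weights on $T$, the value of a halting MDP is the unique fixpoint of $B$. For SSP, uniqueness holds as soon as one strategy reaches $T$ almost surely from every state [4].

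**Guessing.** For $I\subseteq S\setminus T$ and $\gamma\in[0,1]^I$, the MDP $P[I=\gamma]$ turns each $s\in I$ into a target of weight $\gamma(s)$. Its *lower* and *upper iterates* $\underline v_t$ and $\overline v_t$ result from $t$ Bellman updates. They start from the weights on $I\cup T$ and from $0$, respectively $1$, elsewhere. The guess is *exact* if $\gamma=\mathrm{val}|_I$. Errors are always measured against the value of $P$.

**Runs.** The practical algorithm of [7, Section 5] picks states on the fly, verifies guesses early, and reuses bounds. The next definition allows all three. A non-target state $s$ is *open* in a vector $u$ if $(Bu)(s)>u(s)+2^{-|S|}$.

**Definition 1 (Run).** A *$g$-run* of length $t$ is a sequence $u_0,\dots,u_t$ of nonnegative vectors, each with at most $g$ open states. The vector $u_0$ equals the weights on $T$ and $1$ elsewhere. Each later $u_i$ arises from earlier vectors $u_j,u_k$ by one of these steps.

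- *Update:* $u_i(s)\in\{u_j(s),(Bu_j)(s)\}$ for every $s$.
- *Guess:* $u_i$ differs from $u_j$ in at most $g$ states.
- *Merge:* $u_i=\min(u_j,u_k)$.
- *Relax:* $u_i\ge u_j$.

Lowering one coordinate can open only that state. An update that does not increase the vector opens no state. So in a guess-and-verify computation of upper bounds, only the guesses that still await verification are open. The tolerance $2^{-|S|}$ accommodates the approximate verification of [7, Section 3.2]. A run may make any number of guesses in total, verify them in any order, and choose them knowing $\mathrm{val}$.

**Robust Graphs.** A directed graph is *$(e,d)$-depth-robust* if, after deleting any set of at most $e$ vertices, it has a simple path with $d$ vertices. Let $\mathrm{dep}(n,m,e)$ be the largest $d$ for which some directed acyclic graph (DAG) with at most $n$ vertices and $m$ edges is $(e,d)$-depth-robust. We use three known facts. Where a source bounds in-degrees, we reverse the edges.

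**Fact 1 ([15]).** *Consider a DAG with at most $n$ vertices and $m$ edges, and an integer $1\le k\le\log_2 n$. One can find, in almost-linear time and linear space, at most $km/\log_2 n$ vertices whose deletion leaves no path with more than $2n/2^k$ vertices.*

**Fact 2.** *Each of the following graphs on $N$ vertices exists for infinitely many $N$.*

- *(a) An $(\Omega(N),\Omega(N))$-depth-robust DAG with $O(N\log N)$ edges [10,3].*
- *(b) An $(\Omega(N/\log N),\Omega(N))$-depth-robust DAG of bounded out-degree [2].*
- *(c) For fixed $\xi>0$, an $(\Omega(N),\Omega(N^{1-\xi}))$-depth-robust DAG of bounded out-degree [13].*
- *(d) An $(\Omega(N),\Omega(N))$-depth-robust graph of bounded out-degree, with cycles ([1], with each edge oriented both ways).*

**Fact 3 ([5, Theorem 3]).** *For every $N$, there is a DAG $R$ with $O(N)$ vertices, bounded out-degree, $N$ inputs and $N$ outputs that has the following property. After deleting any $k\le N$ vertices, some $N-k$ inputs and $N-k$ outputs remain such that each of these inputs has a path to each of these outputs.*

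We may assume that the outputs have no outgoing edges and are not inputs. To ensure this, attach a new output to each old one, and count a deletion of the new vertex as a deletion of the old.

> **The Price of Guessing.** How many states of an MDP must be guessed simultaneously before VI converges in $2^{o(n)}$ iterations?

## 3 Adaptive Guessing for MDPs

In this section, we show that the answer for upper bounds is given by the function $\mathrm{dep}$.

**Theorem 1.** *Let $m\ge n>4g\ge0$ be integers.*

*(a) Let $d=\mathrm{dep}(n,m,g)$. Every halting MDP with at most $n$ states and $m$ edges has a set $I$ of at most $g$ states, determined by its graph, with the following property. For every guess on $I$ and every $\varepsilon\in(0,1)$, the lower and upper iterates are within $\varepsilon$ of each other after $d\lceil\delta_{\min}^{-d}\ln(1/\varepsilon)\rceil$ iterations.*

*(b) Let $d=\mathrm{dep}(n,m,4g)$. There is a halting MDP with $O(n)$ states, $O(m)$ edges and all probabilities $1/2$ on which every $g$-run that reaches error $1/4$ has length at least $2^{d-3}$.*

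The upper iterates in (a) are nonincreasing, so only states of $I$ can be open. Preceded by one Guess step, they form a $g$-run. Thus, with exact guesses, (a) and (b) bound the same quantity. Neither part charges for finding good guesses.

**Outline.** First, we extract a DAG from an MDP and prove (a). Second, we build an MDP from a DAG and show that a deep trap avoids every small set of states. Third, we use the traps to bound the progress of one step of a run. Finally, we insert the known bounds on depth-robustness.

### 3.1 From MDPs to DAGs

The following ordering underlies the analysis of IVI in [9].

**Lemma 1 (Ranks).** *A halting MDP has a rank function $r\colon S\to\{0,\dots,|S\setminus T|\}$, zero exactly on $T$, with two properties. All successors of a decision state have smaller rank. Some successor of each probabilistic state has smaller rank.*

*Proof.* Start with $T$, and repeatedly give the next rank to any state that meets its condition. Suppose some states stay unranked. Each unranked decision state has an unranked successor, and each unranked probabilistic state has only unranked successors. Then some strategy avoids $T$ forever, a contradiction. ∎

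Let $D_P$ be the graph that keeps all edges leaving decision states and one rank-decreasing edge of each probabilistic state, and then drops the targets. It is a DAG, and it can be computed from the graph of $P$ in linear time.

**Lemma 2.** *If $D_P-I$ has no path with more than $d\ge1$ vertices, then $\|\overline v_t-\underline v_t\|\le(1-\delta_{\min}^d)^{\lfloor t/d\rfloor}$ for every guess on $I$.*

*Proof.* The gap $\Delta_t=\overline v_t-\underline v_t$ vanishes on $I\cup T$. At a decision state, $\Delta_{t+1}$ is at most the maximum of $\Delta_t$ over the successors. At a probabilistic state, it is their weighted average. In particular, $\|\Delta_t\|$ does not increase.

Let $i(s)$ be the largest number of vertices on a path from $s$ in $D_P-I$, with $i=0$ on $I\cup T$. Induction on $i(s)$ gives $\Delta_{t'}(s)\le(1-\delta_{\min}^{i(s)})\|\Delta_t\|$ for all $t'\ge t+i(s)$. So every $d$ iterations multiply the norm by at most $1-\delta_{\min}^d$. ∎

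For $d=\mathrm{dep}(n,m,g)$, the DAG $D_P$ is not $(g,d+1)$-depth-robust. Hence Lemma 2 proves Theorem 1(a).

### 3.2 From DAGs to MDPs

The classical slow MC advances along a path on heads and returns to the start on tails. We make both the path and the way back resistant to guessing.

**Definition 2 (Trap MDP).** Let $D$ be a directed graph with vertex set $V$. Take $R$ from Fact 3, with inputs $a_v$ and outputs $b_v$ for $v\in V$. The MDP $P_D$ is built as follows.

- The decision states are the vertices of $R$ and a state $x_v$ for each $v\in V$. All edges of $R$ are present.
- Each $b_v$ has an edge to a probabilistic state $c_v$, which moves to $x_v$ or to $a_v$ with probability $1/2$ each.
- For each edge $(v,w)$ of $D$, there is an edge from $x_v$ to $b_w$.
- There are two targets, of weights $0$ and $1$. Each decision state has an edge to its own probabilistic *stop state*, which moves to each target with probability $1/2$.

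If $D$ has $N$ vertices and $M$ edges, then $P_D$ has $O(N)$ states and $O(N+M)$ edges. It has bounded out-degree if $D$ does.

If $D$ is acyclic, removing the edges $(c_v,a_v)$ leaves an acyclic graph in which only the targets lack a successor. In that case $P_D$ is halting, and every non-target state has value $1/2$.

**Lemma 3 (Traps).** *Let $D$ be $(e,d)$-depth-robust with $d\ge1$. Let $I\subseteq S$ and $J\subseteq V$ satisfy $2|I|+|J|\le e$. Then there are a set $U\subseteq V$ with $|V\setminus U|\le|I|$ and a simple path $v_1,\dots,v_d$ of $D$ inside $U\setminus J$ such that:*

1. *none of the states $b_{v_i},c_{v_i},x_{v_i}$ lies in $I$;*
2. *for every $v\in U$, there is a path from $a_v$ to $b_{v_1}$ in $R-I$.*

*Proof.* Let $k$ states of $I$ lie in $R$. By Fact 3, there are sets $U,U'\subseteq V$, each missing at most $k$ vertices, such that $a_v$ reaches $b_w$ in $R-I$ for all $v\in U$ and $w\in U'$. Delete from $D$ the sets $J$, $V\setminus U$ and $V\setminus U'$, and every $v$ with $c_v\in I$ or $x_v\in I$. This deletes at most $|J|+2k+(|I|-k)\le e$ vertices. So a path with $d$ vertices remains, and it has the stated properties. ∎

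### 3.3 Progress of a Run

The trap moves whenever the guesses change, so we cannot follow a fixed state. We count the inputs whose bound is already low. A step can double this count. The next lemma shows that lowering the threshold by an exponentially small amount halves it again.

**Lemma 4.** *Let $D$ be $(4g,d)$-depth-robust with $d\ge1$, and let $\theta\le1$. Let $u\ge0$ be a vector on $P_D$ with at most $g$ open states. If $u(a_v)\ge\theta$ for all but at most $2g$ vertices $v$, then*
$$
\min\{u(a_v),(Bu)(a_v)\}\ge\theta-2^{1-d}
$$
*for all but at most $g$ vertices $v$.*

*Proof.* Let $I$ be the set of open states and $J=\{v:u(a_v)<\theta\}$. Take $U$ and $v_1,\dots,v_d$ from Lemma 3. Put $\tau=2^{-|S|}$ and $f=\theta-u$, so that $f\le1$.

A decision state $s\notin I$ satisfies $f(s)\le f(s')+\tau$ for each successor $s'$. Since $c_{v_i}\notin I$ and $f(a_{v_i})\le0$, we also have $f(c_{v_i})\le\frac12f(x_{v_i})+\tau$. Therefore
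$$
f(b_{v_d})\le\tfrac12+2\tau,\qquad f(b_{v_i})\le\tfrac12f(b_{v_{i+1}})+\tfrac52\tau\quad(i<d).
$$
It follows that $f(b_{v_1})\le2^{-d}+5\tau$.

Now let $v\in U$. Every state on the path from $a_v$ to $b_{v_1}$ in $R-I$ satisfies $f\le2^{-d}+(|S|+5)\tau$. This is at most $2^{1-d}$, because $|S|\ge\max(8,4d)$. The first state of the path gives the bound on $u(a_v)$. The second state gives the bound on $(Bu)(a_v)$. ∎

*Proof of Theorem 1(b).* Take a $(4g,d)$-depth-robust DAG $D$ with at most $n$ vertices and $m$ edges, and consider a $g$-run on $P_D$. Put $\theta_i=1-i2^{1-d}$. We claim that, for every $i$, all but at most $g$ vertices $v$ satisfy
$$
\min\{u_i(a_v),(Bu_i)(a_v)\}\ge\theta_i.
$$
For $i=0$, both terms equal $1$. Let $i\ge1$, and count the vertices with $u_i(a_v)<\theta_{i-1}$. By induction, there are at most $g$ after an Update or Relax step, and at most $2g$ after a Guess or Merge step. Lemma 4 with $\theta=\theta_{i-1}$ gives the claim.

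Since $|V|>g$, some input has $u_t(a_v)\ge1-t2^{1-d}$. Its value is $1/2$, so error $1/4$ requires $t\ge2^{d-3}$. ∎

### 3.4 Consequences

**Corollary 1 (Thresholds).** *Consider halting MDPs with $n$ states. The lower bounds below hold for some $c>0$ and infinitely many $n$, with all probabilities $1/2$ and error $1/4$.*

1. *With $O(n\log n)$ edges, a $cn$-run may need $2^{cn}$ steps. With $o(n\log n)$ edges, an almost-linear-time graph preprocessing finds $o(n)$ states such that, for every guess on them, IVI closes its gap to $\varepsilon\le1/2$ within $\delta_{\min}^{-o(n)}\log(1/\varepsilon)$ iterations.*
2. *With bounded out-degree, a $(cn/\log n)$-run may need $2^{cn}$ steps. Any budget of $\omega(n/\log n)$ guessed states gives the iteration bound of item 1.*
3. *With bounded out-degree and fixed $\xi>0$, a $cn$-run may need $2^{cn^{1-\xi}}$ steps. Here the constants depend on $\xi$.*

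*Proof.* For the lower bounds, use the graphs of Fact 2(a)–(c) in the proof of Theorem 1(b). For the upper bounds, apply Fact 1 to $D_P$ with $k$ tending to infinity slowly enough, and then use Lemma 2. ∎

Compare this with an MC, where guessing every $\lceil\log n\rceil$-th breadth-first level costs at most $n/\log n$ states for the best offset. For constant $\delta_{\min}$, IVI then converges in polynomially many iterations.

**Corollary 2.** *For every set $I$ and every $\varepsilon\le1/4$, the nested bisection of [7, Algorithm 2] makes $2^{\Omega(n)}$ Bellman updates on the MDPs of Corollary 1(1). It makes $2^{\Omega(n/\log n)}$ on those of Corollary 1(2).*

*Proof.* Let $g$ be $\lfloor cn\rfloor$ or $\lfloor cn/\log n\rfloor$, respectively. In that algorithm, a call with a nonempty set makes at least one update, and at least two recursive calls with one state fewer. So $|I|>g$ costs at least $2^g$ updates.

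The upper bound that the algorithm returns is an upper iterate of $P[I=\gamma]$ for some $\gamma\in[0,1]^I$. If $|I|\le g$, it is the last vector of a $g$-run, and Corollary 1 applies. ∎

*Remark 1 (Stochastic games).* Turn-based games are a second direction proposed in [7]. Lemmas 1 and 2 do not depend on who owns a decision state, so they hold for halting games. Conversely, place beside $P_D$ a copy controlled by a minimizer. The map $v\mapsto1-v$ turns runs from below on the copy into runs from above on $P_D$. In this game, Theorem 1(b) applies to both bounds.

## 4 Graph Preprocessing for MDPs

Theorem 1(b) concerns upper bounds, and the lower iterates of $P_D$ converge at once. One could therefore hope to keep only the lower iterates and stop after a number of iterations known in advance, as in [7, Section 4]. We show that this fails when the guessed states are determined by the graph, however long the preprocessing runs.

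**Theorem 2.** *There is $c>0$ such that each of the following holds for infinitely many $n$.*

*(a) There is a graph of a halting MDP with $n$ states, bounded out-degree and target weights in $\{0,1\}$ that has the following property. For every set $I$ of at most $cn/\log n$ non-target states, there are rational probabilities, all at least $1/6$ and of $O(n)$ bits, such that $\underline v_t$ and $\overline v_t$ both have error above $2^{-n}$ for every guess on $I$ and all $t\le2^{cn}$.*

*(b) There is an MDP with $n$ states, bounded out-degree and probabilities in $\{1/2,1\}$, in which some strategy reaches $T$ almost surely, that has the following property. For every set $I$ of at most $cn$ non-target states, there are integer SSP weights of $O(n)$ bits such that VI has error at least $1/4$ for every guess on $I$ and all $t\le2^{cn}$. Here VI starts, outside $I\cup T$, either everywhere at least $1$ below the value or everywhere at least $1$ above it.*

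The accuracy in (a) is relevant to [7]. The bound there depends on $\varepsilon$ only through $\log(1/\varepsilon)$, and testing a single guess already calls IVI with accuracy below $\delta_{\min}^{\,n}$.

**Outline.** First, we show that a slow strategy makes VI slow from both sides if it is optimal by a margin. Second, we obtain a slow strategy from a trap. Finally, we make it optimal without changing the graph.

### 4.1 Slow Optimal Strategies

An optimal strategy $\sigma$ has *margin* $\eta$ if $|\mathrm{val}(s')-\mathrm{val}(\sigma(s))|\ge\eta$ for every decision state $s$ and every successor $s'\ne\sigma(s)$. Given $\sigma$ and $I$, let $p_t(s)$ be the probability that $P_\sigma$, started at $s$, is outside $I\cup T$ at all times $0,\dots,t$.

**Lemma 5.** *Consider either objective, and let $\sigma$ have margin $\eta$. Let $v_t$ be the iterates of VI on $P[I=\gamma]$. Assume that $v_0\le\mathrm{val}-\eta$ everywhere outside $I\cup T$, or that $v_0\ge\mathrm{val}+\eta$ everywhere outside $I\cup T$. Then $\|v_t-\mathrm{val}\|\ge\frac\eta2\|p_t\|$.*

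*Proof.* Let $v^*_t$ be the iterates with the exact guess and the same start outside $I$. Put $e_t=v_t^*-\mathrm{val}$ for reachability and $e_t=\mathrm{val}-v^*_t$ for SSP. Then $e_t=0$ on $I\cup T$. At the remaining probabilistic states, $e_{t+1}$ is the weighted average of $e_t$. At the remaining decision states,
$$
e_{t+1}(s)=\max_{(s,s')\in E}\bigl(e_t(s')-\ell(s,s')\bigr),
$$
where $\ell(s,\sigma(s))=0$ and $\ell(s,s')\ge\eta$ otherwise.

If $e_0\ge\eta p_0$, then the term $s'=\sigma(s)$ gives $e_t\ge\eta p_t$ by induction. Otherwise $e_0\le-\eta p_0$, and induction gives $e_t\le-\eta p_t$. Indeed, the term $s'=\sigma(s)$ is at most $-\eta p_{t+1}(s)$, and every other term is at most $-\eta$. In both cases $\|v_t^*-\mathrm{val}\|\ge\eta\|p_t\|$.

Finally, nonexpansiveness gives $\|v_t-v_t^*\|\le\|\gamma-\mathrm{val}|_I\|\le\|v_t-\mathrm{val}\|$. The triangle inequality completes the proof. ∎

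Let $Q_D$ be obtained from $P_D$ by subdividing each edge between two decision states with a probabilistic state. In $Q_D$, decision states have only probabilistic successors. Each probabilistic state has exactly one predecessor, and its successors are decision states or targets. We call this *action form*.

**Lemma 6.** *Let $D$ be $(2g,d)$-depth-robust with $d\ge1$, and let $I$ be a set of at most $g$ non-target states of $Q_D$. Then some strategy $\sigma$ reaches $T$ almost surely from every state and satisfies $\|p_t\|\ge1-t2^{-d}$ for all $t$.*

*Proof.* Replace each subdividing state in $I$ by its predecessor. Apply Lemma 3 to the resulting set $I'$, with $J=\emptyset$. Ignoring subdivisions, define $\sigma$ as follows.

- A non-output vertex that can reach $b_{v_1}$ in $R-I'$ follows a shortest such path.
- Each $b_{v_i}$ moves to $c_{v_i}$, and each $x_{v_i}$ with $i<d$ moves to $b_{v_{i+1}}$.
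- Every other decision state moves to its stop state.

Under $\sigma$, every state has a path to $T$, so $T$ is reached almost surely. Start at $b_{v_1}$. Unless the next $d$ coins all advance, the play returns to $b_{v_1}$ without meeting $I\cup T$. At most $t$ such attempts begin before time $t$, and each succeeds with probability $2^{-d}$. ∎

### 4.2 Making a Strategy Optimal

We cannot penalize unwanted actions by edges to a losing target. The graph is fixed before $I$, so the actions of the trap would carry these edges too. Instead, we split each state into a slightly better and a slightly worse copy, and we let the probabilities decide which copy an action favors.

**Definition 3 (Signed graph).** Let $Q$ be in action form. The graph $Q^\pm$ has two copies $s^+,s^-$ of each state $s$, both of the same type as $s$.

- An edge $(x,y)$ leaving a decision state gives the edges $(x^+,y^+)$ and $(x^-,y^-)$.
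- An edge $(y,z)$ leaving a probabilistic state gives all four edges from $\{y^+,y^-\}$ to $\{z^+,z^-\}$.
- For each target $z$, the copy $z^+$ has weight $1$ and the copy $z^-$ has weight $0$.

**Lemma 7.** *Let $Q$ be a halting MDP in action form, with $k$ non-target states and probabilities in $\{1/2,1\}$. For every strategy $\sigma$ of $Q$, there are rational probabilities on $Q^\pm$, all at least $1/6$ and of $O(k)$ bits, such that:*

1. *forgetting signs gives the transition probabilities of $Q$, and $Q^\pm$ is halting;*
2. *all non-target values lie in $[1/4,3/4]$;*
3. *the strategy $x^\pm\mapsto\sigma(x)^\pm$ is optimal with margin $4^{-k}/2$.*

*Proof.* Take ranks $r$ from Lemma 1, and put $\rho(z)=4^{-r(z)}$ for decision states and targets. For a probabilistic state $y$ with predecessor $x$, put $\bar\rho(y)=\sum_z\delta(y,z)\rho(z)$. Some successor of $y$ has rank at most $r(x)-2$, so $\bar\rho(y)\ge8\rho(x)$.

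Define $h(z^\pm)=\pm\rho(z)$ for decision states and targets. For a probabilistic state $y$ with predecessor $x$, define
$$
h(y^\pm)=\begin{cases}\pm\rho(x)&\text{if }y=\sigma(x),\\-2\rho(x)&\text{otherwise.}\end{cases}
$$
For each copy $\hat y$ of $y$, let $\beta=h(\hat y)/\bar\rho(y)$, so that $|\beta|\le1/4$. Set
$$
\delta(\hat y,z^+)=\delta(y,z)\,\frac{1+\beta}2,\qquad\delta(\hat y,z^-)=\delta(y,z)\,\frac{1-\beta}2.
$$
These probabilities are at least $3/16$, have $O(k)$ bits, and add up to $\delta(y,z)$. The ranks of $Q$ have the two properties of Lemma 1 in $Q^\pm$ as well, so $Q^\pm$ is halting. This proves item 1.

The expectation of $h$ after one step from $\hat y$ is $\beta\bar\rho(y)=h(\hat y)$. At a decision state $x^\pm$, the successor $\sigma(x)^\pm$ has $h=\pm\rho(x)=h(x^\pm)$. Every other successor is lower by at least $\rho(x)\ge4^{-k}$. Hence $(1+h)/2$ is a fixpoint of $B$. It agrees with the target weights, so it is the value. Item 3 follows, and item 2 holds because $|h|\le1/2$ outside the targets. ∎

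*Proof of Theorem 2.* (a) Take $D$ from Fact 2(b) and consider the graph $Q_D^\pm$. It has bounded out-degree and $n=2k+4$ states, where $k$ counts the non-target states of $Q_D$. Moreover, $D$ is $(2g,d)$-depth-robust with $g=\Omega(n/\log n)$ and $d=\Omega(n)$.

Given $I$ with $|I|\le g$, forget its signs and take $\sigma$ from Lemma 6. Choose the probabilities by Lemma 7. The signed strategy has margin $\eta=4^{-k}/2=2^{3-n}\le1/4$. Its plays project to those of $\sigma$, so $\|p_t\|\ge1/2$ for $t\le2^{d-1}$. By Lemma 7(2), Lemma 5 applies to both the lower and the upper iterates. Their error is at least $\eta/4>2^{-n}$.

(b) Take $D$ from Fact 2(d), and let $n$ be the number of states of $Q_D$. Now $D$ is $(2g,d)$-depth-robust with $g,d=\Omega(n)$. Given $I$ with $|I|\le g$, take $\sigma$ from Lemma 6. Under $\sigma$, every state reaches $T$ within $n$ steps with probability at least $2^{-n}$. So the expected length of a play, counting its target, is at most $H=n2^n+1$.

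Give weight $H$ to each probabilistic state that $\sigma$ does not choose, and weight $1$ to all other states. Under $\sigma$, a chosen probabilistic state has expected cost at most $H$, and an unchosen one has cost at least $H+1$. So the cost vector of $\sigma$ is a fixpoint of $B$, and $\sigma$ is optimal with margin $1$. Lemma 5 gives error at least $1/4$ for $t\le2^{d-1}$. ∎

## 5 Tightness of the Assumptions

By Corollary 1(2), the size $n/\log n$ in Theorem 2(a) is optimal for bounded out-degree. The theorem has two further restrictions: the probabilities are chosen after $I$, and the error is exponentially small. We show that both are necessary for lower iterates. The two statements assume exact guesses, so they bound convergence and do not by themselves give algorithms.

**Proposition 1 (Random states).** *Fix a halting MDP with $n$ states and an integer $1\le d\le n$. Let $I$ consist of $\lceil2(n/d)\ln n\rceil$ independent uniform samples from $S\setminus T$. With probability at least $1-1/n$, the lower iterates with exact guesses have error at most $(1-\delta_{\min}^d)^{\lfloor t/d\rfloor}$ for all $t$.*

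*Proof.* Fix an optimal strategy $\sigma$ and, for each state, a shortest path to $T$ in $P_\sigma$. If the path has more than $d$ edges, then $I$ misses its first $d$ states with probability at most $n^{-2}$. So with probability at least $1-1/n$, every state is within $d$ edges of $I\cup T$. As in [7, Section 4], following $\sigma$ gives $0\le\mathrm{val}-\underline v_t\le p_t\le(1-\delta_{\min}^d)^{\lfloor t/d\rfloor}$. ∎

**Theorem 3 (Moderate accuracy).** *For every graph of a halting MDP with $n$ states and every integer $1\le d\le n$, there is a set $I$ of $O((n/d)^2\log n)$ states with the following property. For all probabilities, all target weights in $[0,1]$ and all $\varepsilon\in(0,1)$, the lower iterates with exact guesses reach error $\varepsilon$ within $O(nd^3\varepsilon^{-3}\delta_{\min}^{-4d})$ iterations.*

*Proof (Sketch).* If the iterates stall, then an optimal strategy has a deep trap on which the value is almost constant. Some cut of at most $n/d$ states surrounds the center of the trap. The cut determines, through the graph alone, a region in which the controller can move at almost no loss. There are few such cuts, so one small set meets all these regions. See Appendix A for the complete proof. ∎

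For $d=\lceil n/\log n\rceil$, the set has $O(\log^3n)$ states. If $\delta_{\min}$ is constant and $\varepsilon=2^{-o(n)}$, it gives $2^{o(n)}$ iterations. At $\varepsilon=2^{-n}$, the same guarantee needs $\Omega(n/\log n)$ states by Theorem 2(a).

## 6 Conclusion and Future Works

Guessing speeds up an MC by shortening its shortest paths to the targets. In an MDP, IVI depends on the longest paths of a DAG, and these are much harder to shorten. For iteration from below at error $2^{-n}$, the same obstacle appears as soon as the guessed states are determined by the graph.

Two questions remain. First, Lemma 7 needs a state for each edge of the depth-robust graph, and we do not know whether Theorem 2(a) extends to $cn$ guessed states on dense graphs. Second, we do not know whether the factor $(n/d)^2$ in Theorem 3 can be lowered to $n/d$, which suffices for MCs.

## A Complete Proof of Theorem 3

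**Choice of the set.** For a nonempty $K\subseteq S\setminus T$, consider the sets $W$ with $K\subseteq W\subseteq S\setminus T$ that satisfy two conditions:

- every decision state of $W\setminus K$ has a successor in $W$;
- every probabilistic state of $W\setminus K$ has all its successors in $W$.

These sets are closed under union. Let $W(K)$ be the largest. From $W(K)$, the controller can stay in $W(K)$ until it reaches $K$. Since the MDP is halting, it then reaches $K$ almost surely. Hence
$$
\mathrm{val}(s)\ge\min_{s'\in K}\mathrm{val}(s')\qquad\text{for all }s\in W(K).\tag{1}
$$

Let $Z(x,K)$ be the set of states reachable from $x$ by a path of at most $d$ edges inside $W(K)\setminus K$. It depends only on the graph. There are at most $(n+1)^{1+n/d}$ pairs $(x,K)$ with $|K|\le n/d$. Draw $\lceil(n/d)(2+n/d)\ln(n+1)\rceil$ non-target states uniformly and independently. A fixed set of at least $d$ non-target states is missed with probability at most $(n+1)^{-2-n/d}$. So some outcome $I$ meets every $Z(x,K)$ with $|K|\le n/d$ and $|Z(x,K)|\ge d$. Fix this $I$.

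**An almost stationary iterate.** Fix probabilities and weights, write $\mu=\delta_{\min}$, and put
$$
\eta=\frac{\mu^{4d}\varepsilon^3}{1024\,d^3},\qquad\zeta=2d\eta\mu^{-2d},\qquad\kappa=2d\sqrt{2\zeta/\varepsilon}=\frac{\mu^d\varepsilon}8.
$$
With exact guesses, the lower iterates increase and stay below $\mathrm{val}\le1$. So some iterate $l=\underline v_t$ with $t\le n/\eta$ satisfies $Bl\le l+\eta$ outside $I\cup T$. The vector $e=\mathrm{val}-l$ is nonnegative and vanishes on $I\cup T$. It suffices to prove $\|e\|\le\varepsilon$. Suppose that $\|e\|>\varepsilon$.

**A trap of almost constant value.** Let $x$ maximize $\phi=e+\frac\varepsilon2\mathrm{val}^2$, and put $\psi=\phi(x)-\phi\ge0$. Since $\phi(x)>\varepsilon$, we have $e(x)>\varepsilon/2$, and $\psi>\varepsilon/2$ on $I\cup T$.

Let $\sigma$ be optimal. For $s\notin I\cup T$, let $s'$ be the random successor of $s$ in $P_\sigma$. Then $\mathbb E\,\mathrm{val}(s')=\mathrm{val}(s)$ and $\mathbb E\,e(s')\ge e(s)-\eta$. Therefore
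$$
\mathbb E\Bigl[\psi(s')+\tfrac\varepsilon2\bigl(\mathrm{val}(s')-\mathrm{val}(s)\bigr)^2\Bigr]\le\psi(s)+\eta.
$$
The bracket is nonnegative, so it is at most $(\psi(s)+\eta)/\mu$ for every possible $s'$.

Follow a path of $P_\sigma$ from $x$. By induction, the bracket at its $j$-th edge is at most $j\eta\mu^{-j}$, which is at most $\zeta$ for $j\le2d$. The induction continues because $\zeta\le\varepsilon/2$ keeps the path outside $I\cup T$. Thus every state within distance $2d$ of $x$ in $P_\sigma$ lies outside $I\cup T$ and has value within $\kappa$ of $\mathrm{val}(x)$.

Since $x$ reaches $T$ in $P_\sigma$, the layers at distances $0,\dots,2d$ from $x$ are all nonempty. Let $K$ be the smallest layer at a distance in $\{d+1,\dots,2d\}$, so that $|K|\le n/d$. The layers up to $K$ together satisfy the two conditions above, so they lie in $W(K)$. Hence $Z(x,K)$ contains the layers $0,\dots,d$, and it meets $I$. Choose a path $x=s_0,\dots,s_k$ inside $W(K)\setminus K$ with $k\le d$ whose only state in $I$ is $s_k$.

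**The contradiction.** Let $s\in W(K)$. By (1), $\mathrm{val}(s)\ge\mathrm{val}(x)-\kappa$. The choice of $x$ then gives
$$
e(s)\le e(x)+\tfrac\varepsilon2\bigl(\mathrm{val}(x)^2-\mathrm{val}(s)^2\bigr)\le e(x)+\kappa.
$$
So the vector $f=l-l(x)+2\kappa$ is nonnegative on $W(K)$. Since $l(s_k)=\mathrm{val}(s_k)$, we have $f(s_k)\ge e(x)>\varepsilon/2$.

For $i<k$, the inequality $Bl\le l+\eta$ at $s_i$ gives $f(s_i)\ge\mu f(s_{i+1})-\eta$. At a probabilistic state, this uses that all its successors lie in $W(K)$. Consequently,
$$
\frac{\mu^d\varepsilon}4=2\kappa=f(x)\ge\frac{\mu^d\varepsilon}2-d\eta>\frac{\mu^d\varepsilon}4,
$$
a contradiction. ∎
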